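# Mediated Persuasion with Mixed Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Kosenko's game of mediated persuasion, a sender chooses an experiment, a mediator simultaneously chooses a garbling, and a receiver sees both choices. We ask when randomization lets the sender recover, in equilibrium, the outcome she would choose without a mediator. Suppose the mediator strictly prefers that outcome to silence. If it has two posteriors, and his utility is Lipschitz between them and differentiable at both, we answer the question for large finite realization spaces, up to ties. The criterion is an explicit one-parameter family of integral inequalities, and countably infinite spaces do not relax it. With a continuum of realizations these inequalities disappear: for continuous mediator utility, the preference over silence alone sustains any finitely supported optimum. For a family of mediators who gain $\Delta$ from full revelation, we show that an $\epsilon$-equilibrium with that outcome requires $\exp\Theta(\Delta^{-1}\log(1+\Delta/\epsilon))$ realizations.

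**JEL Classification:** C72, D82, D83.

**Keywords:** persuasion, intermediation, garbling, mixed strategies, realization spaces.

## 1 Introduction and Literature Setting

Can a mediator distort a message whose meaning he does not know? In the game of Kosenko (2020), the receiver observes the sender's experiment and the mediator does not. That paper studies pure strategies, under which the mediator infers the experiment anyway. If the sender randomizes, the meaning of each realization is known to the receiver and uncertain to the mediator.

Shuffling labels does not by itself protect the sender, since the mediator can still add noise or pool realizations blindly. Nor can the receiver threaten to ignore a garbled report: a Bayesian uses whatever is left of it, and that may be just what the mediator wants.

We make three contributions. Let $\tau$ be the sender's optimal distribution of posteriors without a mediator, and suppose the mediator strictly prefers $\tau$ to silence.

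The first and main contribution concerns finite realization spaces, as in the original model. Let $\tau$ have two posteriors. Let $\varphi(q)$, $q\in[0,1]$, be the height of the mediator's utility above the chord joining them, and assume it is Lipschitz and differentiable at the endpoints. Pure strategies sustain $\tau$ exactly when $\varphi\le0$. Up to ties, mixed strategies on a large finite space sustain it exactly when, for each $\theta\in(0,1)$, the integral
$$\int_0^1\frac{\varphi(q)\,dq}{q^{1+\theta}(1-q)^{2-\theta}}$$
is negative at $\theta$ or at $1-\theta$. Theorem 3.1 gives the precise statement, including the endpoints.

Second, on a continuum this restriction vanishes. For continuous mediator utility, any finitely supported $\tau$ as above is an exact equilibrium outcome (Theorem 4.1). In one of Kosenko's own examples, the unmediated outcome is sustainable on $[0,1]$ and on no countable space.

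Third, for a family of games in which finite spaces fail, we give matching bounds on the number of bits needed for approximate equilibrium (Theorem 5.1).

Our benchmark is Kamenica and Gentzkow (2011). The closest work after Kosenko's is Arieli, Babichenko and Sandomirskiy (2022), whose mediators observe the experiment. Building on Lipnowski, Mathevet and Wei (2020), they characterize the one-mediator problem by "affine domination," which is the condition $\varphi\le0$. They describe the simultaneous game as tractable only with binary states and signals. We show that mixing in that game replaces affine domination by two successively weaker conditions, depending on the realization space. Perez-Richet and Skreta (2022) also find a use for rich signals, in tests designed against falsification.

Our constructions borrow from coding theory. Giving each message many random codewords goes back to Wyner (1975), and the loss of information when there are too many is the resolvability of Han and Verdú (1993). Non-malleable codes (Dziembowski, Pietrzak and Wichs, 2010; Cheraghchi and Guruswami, 2016) limit an adversary to preserving or destroying a message. There the decoder is designed with the code, and an error is allowed. Our decoder is Bayes' rule, and exact equilibrium allows no error.

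Finally, Lemma 1 is a relative of catalytic majorization (Klimesh, 2007; Turgut, 2007) and of the Rényi conditions in Mu, Pomatto, Strack and Tamuz (2021). Its use of a wide Gaussian to turn inequalities between transforms into pointwise inequalities follows Mu, Pomatto, Strack and Tamuz (2024). We prove the version we need.

## 2 Environment

There is a finite state space $\Omega$ with a full-support prior $\beta_0$. The sender (she) chooses an experiment $X:\Omega\to\Delta(E)$. Simultaneously the mediator (he) chooses a garbling $\Sigma:E\to\Delta(S)$. We take $S=E$, which is finite, countable or $[0,1]$, and call its elements *letters*.

Both players may randomize. The receiver observes the realized $X$ and $\Sigma$ and the output letter, and updates by Bayes' rule. We work with bounded Borel indirect utilities $u^S$ and $u=u^M$ of the posterior, without restricting the receiver's action set, and write $u(\tau)=\int u\,d\tau$.

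An *equilibrium* is a mixed Nash equilibrium between sender and mediator. Its *outcome* is the overall distribution of the posterior. A *BP solution* maximizes $u^S(\tau)$ over distributions with mean $\beta_0$. The mediator can always report a constant, so every equilibrium outcome has $u(\tau)\ge u(\beta_0)$.

Fix $\tau=\sum_{m=1}^k w_m\delta_{\beta_m}$ with mean $\beta_0$ and $k\geq2$ distinct atoms. It is induced by drawing *message* $m$ in state $\omega$ with probability $w_m\beta_m(\omega)/\beta_0(\omega)$.

**Definition 1.** A *code* is a list $C_1,\dots,C_k$ of mutually singular distributions on $E$. The sender uses it by drawing the message $m$ and then a letter from $C_m$.

For $y\in\mathbb R_+^k$ put $\Phi(0)=0$ and
$$\Phi(y)=\sum_m w_my_m\left[u\!\left(\frac{\sum_l w_ly_l\beta_l}{\sum_l w_ly_l}\right)-u(\beta_m)\right].$$
If the output has density $y_m(s)$ with respect to $Q$ given message $m$, the mediator's *gain* over $u(\tau)$ is $\int\Phi(y(s))\,Q(ds)$. The function $\Phi$ is positively homogeneous of degree one and vanishes on the coordinate axes. For finite $E$, the gain is the sum of $\Phi(C_1W,\dots,C_kW)$ over the rows $W=\Sigma(s|\cdot)$, where $C_mW=\sum_eC_m(e)W(e)$.

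Call a lottery over codes *secure* if no garbling has positive expected gain against it.

**Observation 1.** *If $\tau$ is an equilibrium outcome, it has a secure lottery. The converse holds if $\tau$ is a BP solution.*

*Proof.* In an equilibrium with outcome $\tau$, almost every realized $\Sigma X$ induces only the posteriors $\beta_m$. When these are affinely independent, Bayes plausibility forces their probabilities to be $w_m$, so $\Sigma X$ is a random code. The mediator may follow his strategy by any further garbling, so this lottery is secure. **We assert and use this direction only for affinely independent posteriors, in particular for $k=2$.**

Conversely, let the sender play a secure lottery and the mediator the identity. He cannot gain, and she obtains her unconstrained maximum. ∎

The same argument applies to $\epsilon$-equilibria and lotteries against which the gain is at most $\epsilon$.

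### 2.1 Building Intuition: A Benchmark With Pure Strategies

Let $k=2$. A mediator who knows the code can pool fractions $y_1,y_2$ of the two messages, with $\max y_m=1$, and report the remainder faithfully. He gains $\Phi(y)$. Thus a BP solution is a pure equilibrium outcome if and only if $\Phi\le0$. One attractive belief between $\beta_1$ and $\beta_2$ destroys the equilibrium, because he can aim at it. Mixing prevents him from aiming.

## 3 Binary Outcomes and Finite Realization Spaces

In this section $k=2$, with any finite number of states. Let
$$\varphi(q)=u(q\beta_1+(1-q)\beta_2)-qu(\beta_1)-(1-q)u(\beta_2).$$
Call $u$ *regular* if $\varphi$ is Lipschitz and has one-sided derivatives at $0$ and $1$. Then $\Phi$ is $L$-Lipschitz in the $\ell^1$ norm for some $L>0$, so $|\Phi(y)|\le L\min(y_1,y_2)$. Also, the limits
$$\sigma_1=\lim_{z\to\infty}\Phi(z,1)=-w_2\varphi'(1),\qquad \sigma_2=\lim_{z\to\infty}\Phi(1,z)=w_1\varphi'(0)$$
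exist. For $0<\theta<1$ define
$$I(\theta)=\theta(1-\theta)\int_0^\infty\frac{\Phi(z,1)}{z^{1+\theta}}\,dz=\theta(1-\theta)\,w_1^\theta w_2^{1-\theta}\int_0^1\frac{\varphi(q)\,dq}{q^{1+\theta}(1-q)^{2-\theta}}.$$
This is the average of $\Phi(z,1)/\min(z,1)$ under the density $\theta(1-\theta)\min(z,1)z^{-1-\theta}$. It therefore extends continuously to $[0,1]$, with $I(0)=\sigma_1$ and $I(1)=\sigma_2$.

**Theorem 3.1.** *Let $\tau$ have two atoms and let $u$ be regular.*

*(i) If $\tau$ is an equilibrium outcome for some finite or countable $E$, then $u(\tau)\ge u(\beta_0)$ and $\min\{I(\theta),I(1-\theta)\}\le0$ for every $\theta\in[0,1]$.*

*(ii) If $\tau$ is a BP solution and all these inequalities are strict, then $\tau$ is an equilibrium outcome for every sufficiently large finite $E$.*

For smooth $\varphi$, integration by parts shows that $I(\theta)<0$ is equivalent to $\int q^{1-\theta}(1-q)^\theta\varphi''(q)\,dq>0$. So the mediator's utility need only be convex on average, against each such weight or its mirror image.

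### 3.1 Computing the Gain From Pooling Two Letters

*Proof of Theorem 3.1(i).* Take a secure lottery, and suppose $I(\theta)$ and $I(1-\theta)$ are both positive. By continuity we may assume $0<\theta<1$. By countability there are letters $e\ne e'$ such that $C_1(e)C_2(e')>0$ with positive probability.

Let the mediator pool a fraction $\min(1,z)$ of $e$ with a fraction $\min(1,1/z)$ of $e'$, and report everything else faithfully. One of the two letters is used up, so no new label is needed. His gain is a positive multiple of
$$g(z)=\mathbb E\,\Phi(zC_1(e),C_2(e'))+\mathbb E\,\Phi(C_1(e'),zC_2(e)).$$
Both integrands are at most $L\min(z,1)$ in absolute value. Fubini's theorem and a change of variables give
$$\theta(1-\theta)\int_0^\infty\frac{g(z)}{z^{1+\theta}}dz=\mathbb E\big[C_1(e)^\theta C_2(e')^{1-\theta}\big]I(\theta)+\mathbb E\big[C_1(e')^{1-\theta}C_2(e)^\theta\big]I(1-\theta)>0.$$
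Hence $g(z)>0$ for some $z$, a contradiction. ∎

### 3.2 Randomizing the Weights

For the converse, we first ignore the requirement that each $C_m$ have total mass one.

**Lemma 1.** *Let $u$ be regular, with $\min\{I(\theta),I(1-\theta)\}<0$ on $[0,1]$. There are $\kappa>0$ and a random pair $(c_1,c_2)\in[0,1]^2$ such that*
$$\mathbb E[\Phi(c_1x,c_2y)+\Phi(c_1y,c_2x)]\le-2\kappa\min(x,y)\quad\text{for all }x,y\ge0,\tag{1}$$
$$\sigma_1\mathbb E[(1-\epsilon c_2)1_{c_1>0}]+\sigma_2\mathbb E[(1-\epsilon c_1)1_{c_2>0}]\le0\quad\text{for all }\epsilon\in[0,\tfrac12].\tag{2}$$

*Proof.* Let $\chi\ge0$ be continuous and compactly supported on $\mathbb R$, and equal to $\max(-I,0)$ on $[0,1]$. Put $f(t)=\Phi(e^{t/2},e^{-t/2})$. For $R>0$ define
$$F(s)=\int f(r+s)\,\chi(\tfrac12+\tfrac rR)\,e^{-r^2/2R}dr,\qquad F_0(s)=\int e^{-|r+s|/2}e^{-r^2/2R}dr.$$
With $\theta=\frac12-\frac sR$ we have
$$F(s)/F_0(s)=\mathbb E\big[f(U)e^{|U|/2}\,\chi(\theta+U/R)\big],$$
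where $U$ has density proportional to $\exp(-|t|/2+(\frac12-\theta)t-t^2/2R)$. The integrand is bounded. Consider a sequence along which $R\to\infty$ and $\theta\to\theta^*\in[-\infty,\infty]$.

- If $0<\theta^*<1$, dominated convergence gives the limit $I(\theta^*)\chi(\theta^*)$.
- If $\theta^*\le0$, then $U\to+\infty$ in probability. Given $U>0$, the variable $\theta+U/R$ is $N(0,1/R)$ conditioned to exceed $\theta$, so it tends to $0$ in probability. The limit is $\sigma_1\chi(0)$.
- If $\theta^*\ge1$, the limit is likewise $\sigma_2\chi(1)$.

Let $\bar\theta$ be the point of $[0,1]$ nearest to $\theta$. Since $F_0$ is even, it follows that, uniformly in $s$,
$$\frac{F(s)+F(-s)}{F_0(s)}=-\chi(\bar\theta)^2-\chi(1-\bar\theta)^2+o(1).$$
By hypothesis and compactness, this is below a negative constant for some large $R$, which we fix. Moreover $F_0(s)\ge F_0(0)e^{-|s|/2}$.

Draw $r$ with density proportional to $\chi(\frac12+\frac rR)e^{-r^2/2R}$. Set $(c_1,c_2)=a(e^{r/2},e^{-r/2})$, with $a>0$ small enough that both are at most one. Then $\mathbb E\Phi(c_1x,c_2y)$ is a positive constant times $\sqrt{xy}\,F(\log(x/y))$, which gives (1).

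Finally, one $\sigma_m$ is negative, say $\sigma_1$. Replace the pair by $(1,0)$ with probability close to one. This ensures (2), and preserves (1) with a smaller $\kappa$. ∎

### 3.3 Constructing the Equilibrium

The sender will put small random weights from Lemma 1 on many letters. The remaining mass goes on far fewer letters, whose number is also random.

*Proof of Theorem 3.1(ii).* Since $\Phi(1,1)=u(\beta_0)-u(\tau)<0$, there are $\delta>0$ and $\epsilon_0\in(0,\frac12]$ with $\Phi\le-\delta$ on $[1-\epsilon_0,1]^2$. Fix $\eta\le\min(\frac14,\frac{\delta}{8L})$ with $1/\eta$ a positive integer, and an integer $d\ge128L^2/(\delta\kappa\eta^2)$.

For large $J$ use $N=4^J/\eta$ letters, ignoring any others. The sender independently draws

- the pair $(c_1,c_2)$ of Lemma 1;
- $\epsilon$ uniform on $\{\epsilon_02^{-i}:0\le i<d\}$;
- $n$ uniform on $\{2^j:0\le j<J\}$.

She then draws, uniformly, four disjoint sets of letters: $D_1,D_2$ of size $n$ and $A_1,A_2$ of size $\eta N$. Her code is
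$$C_m=(1-\epsilon c_m)\,\mathrm{Unif}(D_m)+\epsilon c_m\,\mathrm{Unif}(A_m).$$
Fix a row $W\ge0$ and put $Y_m=C_mW$. We must show that $\mathbb E\Phi(Y)\le0$. Below, $o(1)$ refers to $J\to\infty$ and is uniform in $W$.

*Step 1: preliminaries.* Let $e^*$ maximize $W$, and let $W^\circ$ be $W$ with that entry set to zero. If $W^\circ=0$, then $\Phi(Y)=0$. Otherwise rescale $W$ so that $Z$, the value of $W^\circ$ at a uniform letter, has mean one. Put $v=W(e^*)/N$.

Call $e$ *large* if $W^\circ(e)>n$. Write the average of $W^\circ$ over $D_m$ as $T_m+R_m$, where $R_m$ is the contribution of large letters. The average of $W^\circ$ over $A_m$ is at most $1/\eta$. Since $e^*$ serves at most one message,
$$|\Phi(Y)|\le L\,(T_1+T_2+R_1+R_2+1/\eta).\tag{3}$$

For fixed $n$ define
$$x_n=\mathbb E[Z;Z\le n],\qquad \alpha_n=n\,\mathbb P(Z>n),\qquad V_n=\mathbb E[Z^2;Z\le n]/n.$$
Summing geometric series over dyadic $n$ gives $\sum\alpha_n\le2$ and $\sum V_n\le2$. Given $n$, $T_m$ has mean $x_n\le1$ and variance at most $V_n$, since sampling is without replacement. Averaging over $n$ yields $\mathbb E|T_m-x_n|\le\sqrt{2/J}$. In particular, $T_m$ contributes $o(1)$ on any event of probability $o(1)$.

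The set $D=D_1\cup D_2$ contains $e^*$ or a large letter with probability at most $\mathbb E[2n/N+2\alpha_n]=o(1)$. We split $\mathbb E\Phi(Y)$ according to what $D$ contains.

*Step 2: $D$ contains $e^*$ or at least two large letters.* Given $n$, and given that a particular large letter is in $D_m$, this event has probability at most $2n/(N-1)+2\alpha_n$. Since $\mathbb E[R_m\mid n]\le1$, the expectation of $R_m$ on the event is $o(1)$. By (3), the event contributes $o(1)$.

*Step 3: $D$ contains exactly one large letter $e$, and not $e^*$.* At a cost of $o(1)$, delete from $Y$ the contributions of all letters except $e$ and $e^*$. Then $\Phi$ vanishes unless these two letters serve different messages. If $e\in D_2$ and $e^*\in A_1$, its value is
$$\Phi\big(\epsilon c_1v/\eta,\ (1-\epsilon c_2)W^\circ(e)/n\big).$$
Given $n$, this configuration has probability $p_n\,n/N$, where $p_n\le1$ is the same for every large $e$. The mirror configuration is equally likely. By homogeneity, the contribution is
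$$\mathbb E\big[p_n1_{Z>n}\,Z\,\Gamma(nv/Z)\big]+o(1),$$
where $Z$ is independent of $n$ and
$$\Gamma(t)=\mathbb E\big[\Phi(\epsilon c_1t/\eta,\,1-\epsilon c_2)+\Phi(1-\epsilon c_1,\,\epsilon c_2t/\eta)\big].$$

The function $\Gamma$ depends on neither $J$ nor $W$, and $|\Gamma|\le2L$. It tends to zero at $0$, and by (2) it has a nonpositive limit at $\infty$. So for each $\gamma>0$ we have $\Gamma\le\gamma$ outside some interval $[2^{-b},2^b]$. For given $Z$, at most $2b+1$ of the $J$ values of $n$ put $nv/Z$ in that interval. The contribution is thus at most $\gamma+2L(2b+1)/J+o(1)$. As $\gamma$ is arbitrary, it is at most $o(1)$.

*Step 4: $D$ contains neither $e^*$ nor a large letter.* Let $G_m$ be the average of $W$ over $A_m$. Put $g_m=\epsilon c_mG_m$ and $h_m=(1-\epsilon c_m)x_n$. Replacing $Y$ by $h+g$ costs $o(1)$. Since $|\Phi(h+g)|\le L(1+1/\eta)$ always, this event contributes $\mathbb E\Phi(h+g)+o(1)$.

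For any nonnegative pairs $h$ and $g$,
$$\Phi(h+g)\le\Phi(h)+\Phi(g)+2L[\min(h_1,g_2)+\min(h_2,g_1)].\tag{4}$$
To check this, assume by symmetry that $h_1$ is the largest of the four numbers. Both $-\Phi(g)$ and $\Phi(h+g)-\Phi(h_1+g_1,h_2)$ are at most $Lg_2$. The difference $\Phi(h_1+g_1,h_2)-\Phi(h)$ is at most $\min(Lg_1,2Lh_2)$.

Next, sort the letters by decreasing $W$ and pair them consecutively. The smaller entries of the pairs sum to at least $N/2$. Each pair is split between $A_1$ and $A_2$ with probability at least $2\eta^2$. Hence $\mathbb E\min(G_1,G_2)\ge\eta$. As $(G_1,G_2)$ is exchangeable, (1) gives $\mathbb E\Phi(g)\le-\kappa\eta\,\mathbb E\epsilon$.

Fix $n$ and write $x=x_n$. We have $g_m\le\epsilon/\eta$ unless $e^*\in A_m$, which has probability $\eta$. So (4) gives
$$\mathbb E\Phi(h+g)\le-\delta x-\kappa\eta\,\mathbb E\epsilon+4L\eta x+4L\,\mathbb E\min(x,\epsilon/\eta).$$
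The third term is at most $\delta x/2$. In the fourth, values $\epsilon\ge8Lx/(\kappa\eta)$ contribute at most $\kappa\eta\,\mathbb E\epsilon/2$. The other values of $\epsilon$ sum to at most $16Lx/(\kappa\eta)$, and so contribute at most $64L^2x/(\kappa\eta^2d)\le\delta x/2$.

Combining the steps, $\mathbb E\Phi(Y)\le-\kappa\eta\,\mathbb E\epsilon/2+o(1)$. The first term is a negative constant, so the lottery is secure for large $J$. ∎

## 4 A Continuum of Realizations

The deviation in Section 3.1 needs two fixed letters that are used together with positive probability. On a continuum the sender can avoid this. We now allow any finite $k$ and drop regularity.

**Theorem 4.1.** *Let $E=[0,1]$. Let $\tau$ be a finitely supported BP solution with $u(\tau)>u(\beta_0)$, and let $u$ be continuous at $\beta_0$.*

*(i) If $u$ is continuous at each atom of $\tau$, then $\tau$ is an equilibrium outcome.*

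*(ii) If $k=2$ and $u$ has limits $\hat u_1,\hat u_2$ at $\beta_1,\beta_2$ along the open segment between them, then $\tau$ is an equilibrium outcome if and only if $w_1\hat u_1+w_2\hat u_2\le u(\tau)$.*

Part (ii) covers the jumps that arise when the receiver has finitely many actions.

The sender uses *$n$ synonyms* if she draws $n$ independent uniform letters for each message $m$ and lets $C_m$ be uniform on them. We first bound the gain against this lottery.

Let $\Psi$ be the average of $\Phi$ over permutations of its arguments. Let $K>0$ bound the oscillation of $u$, so that $|\Psi(y)|\le K\max_my_m$. Write $y_{-m}=\sum_{l\ne m}y_l$. Consider the conditions
$$\Psi\le-\delta\ \text{ on }[1-\eta,1+\eta]^k,\qquad \Psi(y)\le y_m\,\zeta(y_{-m}/y_m)\ \text{ when }y_m=\max_ly_l>0.\tag{5}$$
Here $\delta\ge0$ and $0<\eta<1$. The function $\zeta$ is concave and nondecreasing, with $\zeta(0)=\zeta(0+)=0$ and $\zeta=K$ on $[1,\infty)$.

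**Lemma 2.** *Assume (5), and put $K_1=14Kk/\eta^2$. For every garbling there is a measure $\rho$ on $[1,\infty)$, of mass at most one, such that for all $n$ the expected gain against $n$ synonyms is at most $\int H(\nu/n)\,\rho(d\nu)$, where*
$$H(t)=\begin{cases}-\delta+K_1t,&t\le1,\\ k\,\zeta(k/t),&t>1.\end{cases}$$

We think of $\nu$ as a resolution. Far more than $\nu$ synonyms are blurred into silence, while far fewer pass almost intact.

*Proof.* Let $Q=\int\Sigma(\cdot|e)\,de$. Decompose the measure $de\,\Sigma(ds|e)$ into a part with density $f(e,s)$ relative to $de\,Q(ds)$ and a part carried by a null set $A$. For independent uniform $e,e'$, the section $A_e$ satisfies $\mathbb E\,\Sigma(A_e|e')=\mathbb E\,Q(A_e)=0$. So almost surely, outputs in the section of a synonym identify that synonym and contribute no gain.

The expected gain is therefore $\int\mathbb E\Psi(Y)\,Q(ds)$. Here, for given $s$, each $Y_m$ is the average of $n$ copies $W_{m1},\dots,W_{mn}$ of $W=f(e,s)$, with all $kn$ copies independent. Exchangeability lets us replace $\Phi$ by $\Psi$. Note that $\int\mathbb EW\,dQ\le1$.

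Fix $s$ with $0<\mathbb EW<\infty$. Let $M(x)=\mathbb E\min(W,x)$ and $\nu(x)=x/M(x)$. The function $\nu$ is nondecreasing and at least one. It suffices to prove
$$\mathbb E\Psi(Y)\le\int_0^\infty H(\nu(x)/n)\,\mathbb P(W>x)\,dx,\tag{6}$$
since we can take $\rho$ to be the image of $\mathbb P(W>x)\,dx\,Q(ds)$ under $\nu$.

Let $b=\sup\{x\ge0:x\le nM(x)\}$. Then $b=nM(b)$, and $\nu(x)\le n$ exactly when $x\le b$. Put $U_m=nY_m$ and $T_m=\sum_i\min(W_{mi},b)$. By (5) and the monotonicity of $\zeta$,
$$\Psi(U)\le K\max_mT_m+\Lambda,\qquad\Lambda=\sum_{m,i}1_{W_{mi}>b}\,W_{mi}\,\zeta(U_{-m}/W_{mi}).\tag{7}$$
Jensen's inequality gives
$$\mathbb E\zeta(U_{-m}/x)=\mathbb E\zeta(\min(U_{-m},x)/x)\le\zeta(kn/\nu(x)),$$
and the right side is nonincreasing in $x$. Since $U_{-m}$ is independent of $W_{mi}$,
$$\mathbb E\Lambda\le knKb\,\mathbb P(W>b)+kn\int_b^\infty\zeta(kn/\nu(x))\,\mathbb P(W>x)\,dx.\tag{8}$$
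If $b=0$, this proves (6).

If $b>0$, let $\lambda=n\,\mathbb E[\min(W,b)^2]/b^2$ and $\xi=\max_m|T_m/b-1|$. Then $n\mathbb P(W>b)\le\lambda$ and $\mathbb E\xi^2\le k\lambda$. Let $\mathcal B$ be the event that $\xi>\eta$ or some $W_{mi}>b$. It has probability at most $2k\lambda/\eta^2$, and outside it $\Psi(U)\le-\delta b$. Using (7), $\delta\le K$ and $2\xi1_{\mathcal B}\le\xi^2+1_{\mathcal B}$, we get
$$\mathbb E\Psi(U)\le-\delta b+Kb\,\mathbb E[(2+\xi)1_{\mathcal B}]+\mathbb E\Lambda\le-\delta b+6Kk\lambda b/\eta^2+\mathbb E\Lambda.$$
The first term on the right of (8) is at most $Kk\lambda b$. Finally,
$$\frac bn=\int_0^b\mathbb P(W>x)\,dx,\qquad\frac{\lambda b}n=\int_0^b\frac{2x}b\,\mathbb P(W>x)\,dx,$$
and $x/b\le\nu(x)/n$ for $x\le b$. Dividing by $n$ gives (6). ∎

*Proof of Theorem 4.1.* We first verify (5) with $\delta>0$. Its first part follows from continuity at $\beta_0$.

For the second, let $y_1=1$ and $y_{-1}\downarrow0$. In case (i), $\Psi(y)\to0$. In case (ii), $\Psi(y)\to\frac12(w_1\hat u_1+w_2\hat u_2-u(\tau))$, which we suppose nonpositive. So for each $\gamma>0$ there is $r_\gamma\in(0,1]$ with $\Psi(y)\le\gamma$ whenever $y_1=1$ and $y_{-1}\le r_\gamma$. Take $\zeta(t)=\min\{K,\inf_\gamma(\gamma+Kt/r_\gamma)\}$.

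Choose $\epsilon\in(0,\frac12]$ with $\epsilon(2K_1+2kK+1)<\delta$. Choose integers $1=n_0<n_1<\cdots$ growing so fast that
$$n_j/n_{j+1}\le\epsilon,\qquad k\,\zeta(kn_j/n_{j+1})\le\epsilon(1-\epsilon)^{j+2}.$$
The sender uses $n_j$ synonyms with probability $\epsilon(1-\epsilon)^j$.

Given $\nu\ge1$, let $i$ be the first index with $n_i\ge\nu$, and put $P=(1-\epsilon)^i$. In $\mathbb EH(\nu/n)$:

- the indices $j\ge i$ contribute at most $(-\delta+2K_1\epsilon)P$;
- the index $i-1$ contributes at most $2kK\epsilon P$;
- the indices $j\le i-2$ contribute at most $\epsilon P$.

The sum is negative, so the lottery is secure by Lemma 2.

For necessity in (ii), take any secure lottery. Let the mediator add Gaussian noise of variance $\sigma^2$ and relabel $\mathbb R$ as $(0,1)$. The posterior probability $q$ of message 1 then lies strictly between $0$ and $1$ and has mean $w_1$. As $\sigma\to0$, the two output laws converge weakly to the singular pair $C_1,C_2$. Total variation is lower semicontinuous, so $\mathbb E\min(q,1-q)\to0$. The gain therefore converges to $w_1\hat u_1+w_2\hat u_2-u(\tau)$, which must be nonpositive. ∎

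### 4.1 Two Examples Where the Criteria Differ

Take two equally likely states and a strictly convex $u^S$, so that $\tau$ is full revelation. Let $u$ be symmetric about $\frac12$ and piecewise linear through
$$(0,0),\quad(\tfrac18,-1),\quad(\tfrac14,t),\quad(\tfrac38,-1),\quad(\tfrac12,-1).$$
At $t=0$ we have $I<0$ on $[0,1]$, and this persists for small $t>0$. Full revelation is then a mixed equilibrium outcome on a finite space, but never a pure one.

Now take the example in Kosenko (2020) where mediation makes the outcome Blackwell-worse. The prior is $\frac12$, and the unique BP solution has posteriors $\frac14$ and $\frac34$. In the units of his figure, $u$ is piecewise linear, equal to $2$ at the endpoints, $5$ at $\frac13$ and $\frac23$, and $3$ at $\frac12$. Here $u(\tau)=\frac{17}4>3$ and $I(0)=I(1)=\frac94>0$. So the BP solution is an equilibrium outcome on $[0,1]$ and on no countable space, even though each experiment the sender plays has only finitely many realizations.

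## 5 Comparing Realization Spaces: Approximate Equilibria

When finite spaces fail, how quickly do they approach the continuum? Take two equally likely states and a strictly convex $u^S$. For $0\le\Delta\le\frac1{30}$, let $u$ be symmetric about $\frac12$ and piecewise linear through
$$(0,0),\quad(\tfrac16,1),\quad(\tfrac13,1),\quad(\tfrac25,-\Delta),\quad(\tfrac12,-\Delta).$$
This mediator likes partial information best, and prefers full revelation to silence by $\Delta$. Let $N(\epsilon,\Delta)$ be the least $|E|$ for which full revelation is the outcome of an $\epsilon$-equilibrium.

**Theorem 5.1.** *For this family and $0<\epsilon\le1$,*
$$\log N(\epsilon,\Delta)=\Theta\big(\Delta^{-1}\log(1+\Delta/\epsilon)\big),$$
*with absolute constants. At $\Delta=0$ the right side is read as $\Theta(1/\epsilon)$.*

*Proof.* Write $\ell=\Delta^{-1}\log(1+\Delta/\epsilon)$, and note that $\ell\ge\frac12$.

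*Upper bound.* Condition (5) holds with $K=2$, $\eta=\frac15$, $\delta=\frac45\Delta$ and $\zeta(t)=\min(2,3t)$. With $i=\lceil\log_2\nu\rceil$,
$$H(\nu/2^j)\le-\delta1_{j\ge i}+2K_12^{-|j-i|}.$$
Let $\gamma=\delta/(10K_1)$ and $J\geq1$. For $0\le j\le J$, use $2^j$ synonyms with probability $p_j=p_J(1+\gamma)^{J-j}$. Extend this formula to $j>J$. Then $\sum_{j\le J}p_j2^{-|j-i|}\le5p_i$, and $\gamma\sum_{j=i}^Jp_j\ge p_i-p_J$. By Lemma 2 the gain is at most $10K_1p_J$.

Now round the synonyms to $N=16^J$ equal cells, using a fixed code if two collide. A collision has probability at most $2\cdot4^{-J}\le2p_J$. Every garbling of the cells defines a garbling of $[0,1]$, so the gain remains $O(p_J)$. Since $1/p_J=\sum_{j=0}^J(1+\gamma)^j$, some $J=O(\ell)$ makes it at most $\epsilon$.

*Lower bound.* Given $N\ge2$, let $r=2\lceil\log_2N\rceil+20$. Let $\lambda_j=\lambda_0(1+3\Delta)^j$, $0\le j\le r$, be a probability vector. The mediator reports independent *marks* $W(e)$, one for each letter. The letter he received gets mark $2^j$ with probability $\lambda_j$. Every other letter gets mark $2^j$ with probability $\mu2^{-j}\lambda_j$. The normalizing constant $\mu\le1/\lambda_0$ is also the mean of these other marks.

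The likelihood of a report given $e$ is proportional to $W(e)$. Fix any code. Let $m$ be the true message, $Y=C_mW$ and $Y'=C_{3-m}W$. The posterior of the true state is $Y/(Y+Y')$.

We have $u\ge-3\Delta\min(\beta,1-\beta)$ everywhere and $u=1$ on $[\frac23,\frac56]$. Also $\mathbb E\min(\beta,1-\beta)\le\mathbb P(Y\le Y')$. Hence the gain is at least
$$\mathbb P(2Y'\le Y\le5Y')-3\Delta\,\mathbb P(Y\le Y').\tag{9}$$

Write $Y=c2^j+R$, where $c$ is the weight of the received letter and $2^j$ is its mark. Condition on everything except $j$. Let $i\geq1$ be the least integer with $c2^i>Y'$.

If $R>Y'$, the conditional value of (9) is nonnegative. If $R\le Y'$ and $i<r$, the first event occurs when $j=i+1$, and the second requires $j<i$. The conditional value is then at least
$$\lambda_{i+1}-3\Delta\sum_{j\le i}\lambda_j=\lambda_0.$$

If the received letter were marked like the others, $Y\le Y'$ would have probability at least $\frac12$. Thus $\mathbb P(R\le Y')\ge\frac12$. Markov's inequality, summed over received letters, gives
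$$\mathbb P(i\ge r)=\mathbb P(Y'\ge c2^{r-1})\le N\mu2^{-r}\le\lambda_0/8.$$
The last step uses $\lambda_0\ge1.1^{-r}/11$, which implies $\lambda_0^22^r\ge2^{r/2}/121\ge8N$. So the gain is at least $\lambda_0/2-2\mathbb P(i\ge r)\ge\lambda_0/4$ against every code.

This garbling has more than $N$ outputs. For a given lottery, rescale its rows by nonnegative factors, subject to the $N$ constraints that columns sum to one. The expected gain is linear in the factors, so some maximizer has at most $N$ nonzero rows.

An $\epsilon$-equilibrium therefore requires $\sum_{j=0}^r(1+3\Delta)^j\ge1/(4\epsilon)$. This gives $r+1\ge\ell/4$, and hence $\log N=\Omega(\ell)$. ∎

Thus polynomially many letters in $1/\epsilon$ suffice for fixed $\Delta>0$, with an exponent of order $1/\Delta$. A mediator indifferent between revelation and silence requires exponentially many.

## 6 Concluding Remarks: Towards All Mixed Equilibria

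For an optimum with two posteriors and a regular mediator, we have three criteria, up to ties. With pure strategies the mediator must dislike every pooling of the two messages. With mixed strategies on a large finite or countable space, he must dislike silence and satisfy the integral inequalities of Theorem 3.1. On a continuum he need only dislike silence. The size of the realization space is therefore a substantive part of the model.

Several questions remain. We have not resolved the ties. We have not extended Theorem 3.1 to three or more posteriors, or to utilities that jump at the posteriors. Finally, our constructions sustain outcomes that are optimal for the sender. In other equilibria the mediator garbles on the path and constrains her deviations too. For such outcomes with two posteriors and a regular mediator, Theorem 3.1(i) still gives necessary conditions, but a characterization is open.
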